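\documentclass[letterpaper,10pt,conference,romanappendices]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wl}{\underline{w}}

\title{\LARGE\bf An Ex Post Individually Rational Two Stage Mechanism\\ for Selling Random Power over a Flow Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dahlin and Jain gave an efficient two stage auction in which one renewable generator sells to buyers of single units. It is individually rational (IR) and incentive compatible (IC) in expectation. We allow buyers with additive demands for many units, correlated generators and a capacitated flow network, with scenarios listed explicitly. We give a polynomial-time mechanism that is IR in every realization, is truthful for every risk-neutral or risk-averse buyer, and runs no expected deficit. It is efficient when there is one generator and line capacities are fixed. In general it obtains an explicit fraction of the optimal welfare, determined by the relative size of the shortfall costs. Over arbitrary networks, no polynomial-time mechanism that is IC in expectation improves this fraction by a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also determine the cost of requiring IC at every generation level in the original model. As the number of buyers grows, the best welfare guarantee converges to the ratio of minimum to mean generation.
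\end{abstract}

\section{INTRODUCTION}

A seller of wind or solar energy signs contracts a day before it learns its output. If it promises more than it can deliver, some load serving entities (LSEs) must replace the missing energy at short notice. A good allocation therefore depends on two kinds of private information: what the energy is worth to an LSE, and what a broken promise costs it.

Dahlin and Jain \cite{DJ} study this problem for one generator, no network and one unit of demand per LSE. Their main theorem is that a stochastic VCG mechanism, {\tt SVCG-RANDOM}, is efficient, and is IR and IC in expectation. They consider ex post IR and IC unlikely to be attainable, and leave transmission constraints for future work.

Several related markets have been studied. In \cite{DG}, energy is divisible, shortfall penalties are public and there is no network. VCG payments are applied to stochastic market clearing in \cite{Exi}. The recent mechanism of \cite{SMR}, which builds on \cite{ISS}, elicits the forecasts of producers and is IR ex ante. Cost recovery in every scenario is obtained in \cite{KPH} at a loss of efficiency. Truthfulness for every realization of supply is studied in \cite{BBR,DSS}, where items arrive online and there are no shortfall costs.

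With indivisible units and several generators, the objective becomes a submodular function minus a linear cost. Feige et al.\ \cite{FIMN} found the optimal approximation guarantees for such objectives without incentive constraints. Deng et al.\ \cite{Deng} give truthful procurement auctions with guarantees of the form used here, when the submodular function is public and each agent has one private cost. In our market both parts of the objective are private.

In this paper we strengthen the theorem of \cite{DJ} and find the limits of further improvement. Theorem~\ref{thm:main} gives a polynomial-time mechanism for flow networks that is ex post IR and truthful for all risk-averse LSEs. It is efficient for one generator and fixed line capacities, and approximately efficient otherwise. Theorem~\ref{thm:hard} shows that its guarantee for arbitrary networks is optimal at every level of shortfall cost, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Theorem~\ref{thm:expost} returns to the model of \cite{DJ}. With many LSEs, no ex post IC mechanism has an asymptotically better guarantee than an auction of the firm capacity alone. Thus the doubt expressed in \cite{DJ} is justified for ex post IC, but not for ex post IR.

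We use two known principles. The first is to apply VCG to a scaled linear relaxation, due to Lavi and Swamy \cite{LS}. The second is to insure the bidders fully, due to Dughmi and Peres \cite{DP}. In the model of \cite{DJ}, insurance alone gives ex post IR. In general it requires exact expected payoffs, and \cite{DP} points out that convex rounding \cite{DRY}, the standard truthful method for objectives like ours, does not supply them. We overcome this with a two stage rounding whose marginals are exact and rational. Its factor $1-e^{-t}$ is familiar from contention resolution \cite{CVZ}, and its random base exchanges are close to those of \cite{AW,GKSS}.

\section{Preliminaries}

\subsection{The Setting}

An aggregator sells the output of generators on a directed graph of buses. There is an explicit finite list $\Omega$ of scenarios, with public probabilities $p_\omega>0$. A scenario specifies a nonnegative integer generation at each bus and a nonnegative integer capacity for each arc. Power moves as a network flow and may be spilled. This describes a lossless radial grid. On a meshed grid it omits Kirchhoff's voltage law.

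Demand consists of a set $J$ of $m$ indivisible unit \emph{blocks} at public locations. LSE $i\in\{1,\dots,N\}$ owns the blocks $J_i$, and these sets partition $J$. Block $j$ has a private value $v_j\ge0$ and a private shortfall cost $c_j\ge0$. Put $\gamma_j=v_j+c_j$. The type of LSE $i$ is $\sigma_i=(v_j,c_j)_{j\in J_i}$.

Let $P_\omega$ be the set of $y\in\mathbb{R}_+^J$ such that some flow in scenario $\omega$ delivers $y_j$ to every block $j$. It is convex and downward closed, and membership depends only on the total at each bus. A set $T\subseteq J$ is \emph{deliverable} in $\omega$ if $\one_T\in P_\omega$. We use the following standard facts \cite{Sch}. The deliverable sets form a matroid $M_\omega$, and their convex hull is $P_\omega\cap[0,1]^J$. A rational point of this polytope can be written as a convex combination of deliverable sets in polynomial time. We assume that some block is deliverable in some scenario.

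In stage 1 the aggregator commits to a set of blocks. In stage 2 it observes $\omega$, serves a deliverable subset of them, and de-allocates the rest. A \emph{policy} is a rule for both decisions, possibly randomized. Let $X_j$ and $Z_j$ indicate that $j$ is committed and de-allocated, respectively. Social welfare is $\sum_j(v_jX_j-\gamma_jZ_j)$.

A market is \emph{single-source} if all generation is at one bus and the capacities do not depend on the scenario. We then write $W$ for the generation. A market is \emph{basic} if it has one bus and one block per LSE. This is the model of \cite{DJ}.

\subsection{Mechanism Design}

A mechanism maps bids $\hat\sigma$ to a policy and payments. LSE $i$ pays $t_i^d$ day ahead and receives $t_i^r$ in real time. Its payoff is
\begin{equation}\label{payoff}
\pi_i=\sum_{j\in J_i}(v_jX_j-\gamma_jZ_j)-t_i^d+t_i^r .
\end{equation}
Mechanisms are measurable and payments have finite expectations. Each property below must hold for all types of LSE $i$ and all bids of the other LSEs.

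A mechanism is \emph{ex post IR} if a truthful LSE has $\pi_i\ge0$ in every scenario and for every outcome of the mechanism's coins. It is \emph{IC in expectation} if truthful bidding maximizes $\E[\pi_i]$. It is \emph{IC under risk aversion} if truthful bidding maximizes $\E[u(\pi_i)]$ for every nondecreasing concave $u$. Linear $u$ is included, so this implies IC in expectation.

A mechanism is \emph{ex post IC} if truthful bidding maximizes $\E[\pi_i\mid\omega]$ for every $\omega$. We still average over the coins in this definition, which makes our impossibility result stronger.

Let $\OPT$ be the largest expected welfare of any policy. A mechanism is \emph{efficient} if it attains $\OPT$ under truthful bids. In statements about running time all data are rational, and a draw from an explicit rational distribution counts as one step. Fair coins simulate such a draw in expected polynomial time.

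\section{The Aggregator's Problem}

For $S\subseteq J$ let $c(S)=\sum_{j\in S}c_j$ and
\begin{equation}
f(S)=\sum_\omega p_\omega\max\Big\{\sum_{j\in T}\gamma_j: T\subseteq S,\ \one_T\in P_\omega\Big\}.
\end{equation}
Committing to $S$ and dispatching optimally gives expected welfare $f(S)-c(S)$. Hence $\OPT=\max_S[f(S)-c(S)]$.

The \emph{marginals} of a policy are $a=(\xi,\eta)$, where $\xi_j$ is the probability that $j$ is committed and $\eta_j$ is the probability that it is served. Expected welfare is the bilinear form
\begin{equation}
\ip{\sigma}{a}=\sum_{j\in J}(\gamma_j\eta_j-c_j\xi_j).
\end{equation}
We write $\ip{\sigma_i}{a}$ and $\ip{\sigma_{-i}}{a}$ for the sums over $J_i$ and $J\setminus J_i$.

A \emph{fractional plan} is a family $(x,(y^\omega)_{\omega\in\Omega})$ with
\begin{equation}\label{plan}
0\le y^\omega\le x\le\one,\qquad y^\omega\in P_\omega\quad\forall\,\omega.
\end{equation}
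For $g,h\ge0$ define
\begin{equation}
R(g,h)=\Big\{\Big(gx,\ h\sum_\omega p_\omega y^\omega\Big):\text{(\ref{plan}) holds}\Big\}.
\end{equation}
Maximizing $\ip{\hat\sigma}{a}$ over $R(g,h)$ is a linear program of polynomial size.

Two parameters enter our guarantees. Call a bus \emph{live} in $\omega$ if it has a block and can receive a positive amount of power. The \emph{thickness} $\kappa$ is the largest number such that, in every scenario, $\kappa$ units can be delivered to all live buses simultaneously. It is public and can be computed by linear programming. Put $\lambda=\max(0,1-1/\kappa)$.

For $\rho\in[0,1)$, an instance is \emph{$\rho$-bounded} if some optimal commitment $S$ has $c(S)\le\rho f(S)$. Every instance is $\rho$-bounded for some $\rho<1$. Define
\begin{equation}
\varphi(\rho)=\max_{0\le t\le1}(1-e^{-t}-\rho t),\qquad
\alpha(\rho)=\frac{\varphi(\rho)}{1-\rho}.
\end{equation}
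The maximum is at $t=\min(1,\ln(1/\rho))$, so
\begin{equation}\label{alpha}
\alpha(\rho)=\begin{cases}
1-\dfrac{1}{e(1-\rho)},&\rho\le1/e,\\[2mm]
1+\dfrac{\rho\ln\rho}{1-\rho},&\rho\ge1/e.
\end{cases}
\end{equation}
Both $\varphi$ and $\alpha$ are continuous and nonincreasing. For $\alpha$, monotonicity follows from
\[
\frac{1-e^{-t}-\rho t}{1-\rho}=t-\frac{t-1+e^{-t}}{1-\rho}.
\]

\section{Insured VCG Mechanism for Selling Random Power}

The mechanism first fixes a set $R$ of marginals, using only public data. In a single-source market, $R$ is the set in Case 1 of Table~\ref{tab}. In any other market, $R$ is the union of the sets in Cases 2 and 3, where
\[
h_L=1-(1-1/m)^L,\qquad h_0=0.
\]

\begin{table}[htbp]
\caption{Marginals available to the mechanism}\label{tab}
\centering
\begin{tabular}{|c|l|l|}
\hline
Case&Marginals&Realized by\\ \hline
1&those of all policies&an integer flow\\ \hline
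2&$R(\lambda,\lambda)$&sampling at each bus\\ \hline
3&$R(L/m,h_L)$, $L=0,\dots,m$&random base exchanges\\ \hline
\end{tabular}
\end{table}

Given the bids, the mechanism computes
\begin{equation}
V(\hat\sigma)=\max_{a\in R}\ip{\hat\sigma}{a},\qquad V^{-i}=V(0,\hat\sigma_{-i}).
\end{equation}
It runs a policy whose marginals $a(\hat\sigma)\in R$ attain $V(\hat\sigma)$. Section~\ref{sec:proof} supplies these policies. The payments are
\begin{align}
t_i^d&=\sum_{j\in J_i}\hat v_jX_j-\big(V(\hat\sigma)-V^{-i}\big),\label{td}\\
t_i^r&=\sum_{j\in J_i}\hat\gamma_jZ_j.\label{tr}
\end{align}
Thus an LSE pays its bid less its marginal contribution, and is refunded its reported loss on each de-allocated block. This is the transformation of \cite{DP} applied to VCG payments. We call the mechanism {\tt IVCG-NETWORK}.

\textit{Example 1}: Take one LSE with $v=3$ and $c=1$, and let $W$ be uniform on $\{0,1\}$. It is efficient to commit, and $V=1$. Under {\tt SVCG-RANDOM} the LSE has no rival and no money changes hands, so its payoff is $-1$ when $W=0$. Under (\ref{td}) and (\ref{tr}) it pays $2$, receives $4$ if $W=0$, and has payoff $1$ in both scenarios. Since welfare is negative when $W=0$, every efficient and ex post IR mechanism runs a deficit in that scenario. \hfill$\blacksquare$

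\begin{theorem}\label{thm:main}
In the setting of Section II, {\tt IVCG-NETWORK} runs in polynomial time and has the following properties.
\begin{enumerate}
\item It is ex post IR.
\item It is IC under risk aversion.
\item Each LSE's expected net payment is nonnegative.
\item It is efficient in every single-source market.
\item In every market and for every $\rho\in[0,1)$, its expected welfare on a $\rho$-bounded instance is at least
\[
\max\{\alpha(\rho),\,1-1/\kappa\}\cdot\OPT.
\]
\end{enumerate}
\end{theorem}

In a basic market the allocation and expected payments agree with those of \cite{DJ}, up to ties. The numerical example in \cite{DJ} has negative $c_j$. In single-source markets, parts 1--4 hold for such types too, provided $\gamma_j\ge0$.

The mechanism does not need to know $\rho$. Outside single-source markets it is randomized, and it may de-allocate a block that could have been served. The next theorem allows competing mechanisms the same freedom.

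\begin{theorem}\label{thm:hard}
Fix $\rho\in[0,1)$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time mechanism is IC in expectation and obtains expected welfare at least $(\alpha(\rho)+\epsilon)\OPT$ on all $\rho$-bounded instances. This holds even for markets with fixed capacities, several generators and one LSE that owns all blocks.
\end{theorem}

For $\rho\ge1/e$ this threshold is the purely computational one of \cite{FIMN}. For smaller $\rho$, incentives cause an additional loss. At $\rho=0$, for example, it is optimal to commit to all blocks with $c_j=0$. Yet a truthful polynomial-time mechanism cannot guarantee a constant fraction above $1-1/e$ on these instances, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our last result needs no assumption on running time, participation or budget.

\begin{theorem}\label{thm:expost}
Consider a basic market in which $W$ has least value $\wl$ and mean $\mu>0$. Let $\beta_N$ be the supremum of all $\beta\ge0$ for which some ex post IC mechanism for $N$ LSEs has expected welfare at least $\beta\cdot\OPT$ at every type profile.
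\begin{enumerate}
\item An efficient ex post IC mechanism exists if and only if $\min(W,N)$ is constant.
\item If $\wl=0$, then $\beta_N=0$ for every $N$.
\item For every $N$, $\beta_N\ge\wl/\mu$. For a fixed distribution of $W$,
\[
\lim_{N\to\infty}\beta_N=\wl/\mu.
\]
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Subsection A states one lemma for each case of Table~\ref{tab}. Their proofs are in the Appendix. Subsection B derives the theorem.

\subsection{Realizing the Marginals}

\begin{lemma}\label{lem:flow}
In a single-source market, an optimal deterministic policy can be computed in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:thick}
For any bids $\hat\sigma$, there is a policy, computable and executable in polynomial time, whose marginals lie in $R(\lambda,\lambda)$ and maximize $\ip{\hat\sigma}{\cdot}$ over that set.
\end{lemma}

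\begin{lemma}\label{lem:swap}
Given a fractional plan and $L\in\{0,\dots,m\}$, one can execute in polynomial time a policy such that, for all $j$ and $\omega$,
\[
\Pr(j\text{ committed})=\tfrac Lm x_j,\quad
\Pr(j\text{ served}\mid\omega)=h_Ly_j^\omega.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

Each of the numbers $V(\hat\sigma)$ and $V^{-i}$ is computed exactly, either by Lemma~\ref{lem:flow} or by $m+2$ linear programs. The three lemmas provide a policy with maximizing marginals. So the mechanism is well defined and runs in polynomial time.

\textit{Part 1}: The set $R$ is closed under setting the coordinates of $J_i$ to zero. Doing so to a maximizer for $(0,\hat\sigma_{-i})$ shows that $V(\hat\sigma)\ge V^{-i}$. By (\ref{payoff}), (\ref{td}) and (\ref{tr}), a truthful LSE receives in every realization the same payoff
\begin{equation}
\pi_i^*=V(\sigma_i,\hat\sigma_{-i})-V^{-i}\ge0.
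\end{equation}

\textit{Part 2}: Let LSE $i$ bid $\hat\sigma_i$, and put $a=a(\hat\sigma)$. Then
\begin{align*}
\E[\pi_i]&=\ip{\sigma_i}{a}-\ip{\hat\sigma_i}{a}+V(\hat\sigma)-V^{-i}\\
&=\ip{\sigma_i}{a}+\ip{\hat\sigma_{-i}}{a}-V^{-i}\le\pi_i^*,
\end{align*}
because $a\in R$ and $R$ does not depend on the bids. For nondecreasing concave $u$, Jensen's inequality gives
\[
\E[u(\pi_i)]\le u(\E[\pi_i])\le u(\pi_i^*).
\]
The right side is the utility of bidding truthfully.

\textit{Part 3}: Since $a\in R$,
\[
\E[t_i^d-t_i^r]=V^{-i}-\ip{\hat\sigma_{-i}}{a}\ge0.
\]

\textit{Part 4}: In a single-source market $R$ consists of the marginals of all policies, so $V(\sigma)=\OPT$.

\textit{Part 5}: By part 4 we may assume that the market is not single-source. Let $S$ be optimal with $c(S)\le\rho f(S)$. The vector $\one_S$ and the optimal dispatches for $S$ form a fractional plan. Case 2 therefore gives $V(\sigma)\ge\lambda\,\OPT$, and Case 3 gives
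\begin{equation}\label{VL}
V(\sigma)\ge h_Lf(S)-\tfrac Lm c(S),\qquad L=0,\dots,m.
\end{equation}
For $t\in[0,1]$ write $tm=L+s$, with $L\in\{0,\dots,m-1\}$ and $s\in[0,1]$. Then
\[
(1-s)h_L+sh_{L+1}=1-\big(1-\tfrac1m\big)^L\big(1-\tfrac sm\big)\ge1-e^{-t}.
\]
Averaging (\ref{VL}) for $L$ and $L+1$ with these weights yields
\begin{equation}
V(\sigma)\ge(1-e^{-t})f(S)-t\,c(S)\quad\forall\,t\in[0,1].
\end{equation}
If $f(S)=0$, then $\OPT=0\le V(\sigma)$. Otherwise put $\rho'=c(S)/f(S)\le\rho$. Maximizing over $t$ gives
\[
V(\sigma)\ge\varphi(\rho')f(S)=\alpha(\rho')\OPT\ge\alpha(\rho)\OPT.
\]
This completes the proof. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{thm:hard} and \ref{thm:expost}}

Each proof uses one further lemma, also proved in the Appendix.

\subsection{Proof of Theorem \ref{thm:hard}}

For sets $A_1,\dots,A_m$ in a finite universe and $S\subseteq\{1,\dots,m\}$, let $\mathrm{cov}(S)$ be the fraction of the universe covered by the sets indexed by $S$. The following is a form of the standard hardness of covering; compare \cite{FIMN}.

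\begin{lemma}\label{lem:cover}
Fix a rational $r\in(1/e,1)$ and $\zeta>0$. Suppose that a randomized polynomial-time algorithm, given a set system and a number $k$ such that some $k$ sets cover the universe, outputs $S$ with
\[
\E\big[\mathrm{cov}(S)-r|S|/k\big]\ge\varphi(r)+2\zeta.
\]
Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{lemma}

The idea is that a type with low costs on a hidden cover is easy to serve well, and IC forces the mechanism to do nearly as well on a type that does not reveal the cover. Scaling of types is also used to limit truthful mechanisms in \cite{DV}.

Suppose that a mechanism as in the theorem exists. By continuity of $\alpha$, we may decrease $\rho$ slightly and halve $\epsilon$ to make $\rho$ rational. Put $\delta=\epsilon(1-\rho)$. If $\rho>1/e$, let $r=\rho$. Otherwise choose a rational $r\in(1/e,1)$ with $r\le1/e+\delta/2$. In both cases $r\ge\rho$ and
\begin{equation}\label{rchoice}
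\varphi(\rho)-(r-\rho)\ge\varphi(r)-\delta/2.
\end{equation}
Indeed, in the second case the left side is $1-1/e-r\ge\varphi(1/e)-\delta/2$.

Given a set system, create a bus for each element, and a bus with one block $j$ for each set $A_j$. Add an arc of capacity one from each element to each set that contains it. In each scenario one uniformly random element generates one unit, and there is no other generation. One LSE owns all blocks. If every $\gamma_j$ equals $s$, then $f(S)=s\cdot\mathrm{cov}(S)$.

Let $C$ be a cover of size $k$. Define two types, both with all $\gamma_j=1$:
\begin{itemize}
\item $\sigma$ has $c_j=r/k$ for every $j$;
\item $\sigma'$ has $c_j=\rho/k$ for $j\in C$, and $c_j=r/k$ otherwise.
\end{itemize}
The values $v_j=1-c_j$ are nonnegative. The type $\sigma'$ is used only in the analysis.

For any type $\theta$, let $a(\theta)$ be the mechanism's marginals and $U(\theta)$ the truthful expected payoff. IC in expectation says that
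\begin{equation}\label{subgrad}
U(\theta')\ge U(\theta)+\ip{\theta'-\theta}{a(\theta)}\quad\forall\,\theta,\theta'.
\end{equation}

Consider the type $s\sigma'$ with $s>0$. The cover $C$ shows that $\OPT\ge s(1-\rho)$. An optimal $S$ has $f(S)\le s$, so
\[
c(S)=f(S)-\OPT\le\rho f(S).
\]
The instance is thus $\rho$-bounded, and the assumed guarantee gives
\[
\ip{\sigma'}{a(s\sigma')}\ge\varphi(\rho)+\delta
\]
for all rational $s>0$. Sum (\ref{subgrad}) along $0,\sigma'/K,2\sigma'/K,\dots,\sigma'$ and let $K\to\infty$. The first term vanishes in the limit, and we obtain
\[
U(\sigma')-U(0)\ge\varphi(\rho)+\delta.
\]

The types $\sigma$ and $\sigma'$ have the same $\gamma$, and their costs differ by $r-\rho$ in total. Two more applications of (\ref{subgrad}) therefore give
\[
U(\sigma)\ge U(\sigma')-(r-\rho),\qquad
U(0)\ge U(\sigma)-\ip{\sigma}{a(\sigma)}.
\]
Combining the last three inequalities with (\ref{rchoice}),
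\[
\ip{\sigma}{a(\sigma)}\ge\varphi(r)+\delta/2.
\]
The type $\sigma$ can be written down without knowing $C$. Run the mechanism on it, and output the committed set $S$. The mechanism's expected welfare is at most $\E[\mathrm{cov}(S)-r|S|/k]$. Lemma~\ref{lem:cover} now applies with $\zeta=\delta/4$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:expost}}

Call a type $(v,c)=(\gamma,0)$ \emph{flexible} and a type $(0,\gamma)$ \emph{inflexible}. A flexible LSE is the ideal buyer of uncertain power, while an inflexible one can only lose from it. The next lemma shows that an ex post IC mechanism must, on average, treat the two alike when it distributes additional generation.

\begin{lemma}\label{lem:loop}
Fix an ex post IC mechanism for a basic market, an LSE, and the bids of the others. Let $y_w(v,c)$ be the probability that this LSE is served when it bids $(v,c)$ and $W=w$. For $0<s<t$, the integral
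\begin{equation}\label{loop}
\int_s^t\big[y_w(\gamma,0)-y_w(0,\gamma)\big]\,d\gamma
\end{equation}
is the same for all $w$ in the support of $W$.
\end{lemma}

\textit{The lower bounds}: Sell $\min(\wl,N)$ units by a Vickrey auction on the values. There is never a shortfall, so this mechanism is ex post IC and ex post IR. Let $H(w)$ be the sum of the $\min(w,N)$ largest values. The auction obtains $H(\wl)$, while $\OPT\le\E[H(W)]$ because costs are nonnegative. Hence it is efficient if $\min(W,N)$ is constant. If $\wl>0$, then $H(w)\le(w/\wl)H(\wl)$ for $w\ge\wl$, and so $\beta_N\ge\wl/\mu$. For $\wl=0$ this bound is trivial.

\textit{Part 1}: Suppose that $\min(W,N)$ is not constant. Then $\wl<N$, and the support contains some $w>\wl$. Give $\wl$ of the LSEs $2,\dots,N$ the type $(3,0)$, and give the rest of them the type $(0,0)$. Let $\gamma\in[1,2]$, and consider an efficient mechanism.

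If LSE 1 has type $(\gamma,0)$, all costs vanish, and efficiency requires serving the highest values in each scenario. Thus $y_{\wl}(\gamma,0)=0$ and $y_w(\gamma,0)=1$. If it has type $(0,\gamma)$, then $\OPT=3\wl$, and the LSEs of value $3$ must always be served. A commitment to LSE 1 would then be broken when $W=\wl$, so none is made. Thus $y_{\wl}(0,\gamma)=y_w(0,\gamma)=0$. The integral (\ref{loop}) over $[1,2]$ equals $0$ at $\wl$ and $1$ at $w$. By Lemma~\ref{lem:loop}, the mechanism is not ex post IC.

\textit{Part 2}: Let $\wl=0$, and suppose that an ex post IC mechanism has a guarantee $\beta>0$. Give LSEs $2,\dots,N$ the type $(0,0)$. If LSE 1 has type $(0,\gamma)$ with $\gamma>0$, any positive probability of commitment makes expected welfare negative. Hence $y_w(0,\gamma)=0$ for all $w$. Also $y_0(\gamma,0)=0$. By Lemma~\ref{lem:loop}, for almost every $\gamma\in[1,2]$ we have $y_w(\gamma,0)=0$ for all $w$. At such a type welfare is zero and $\OPT=\gamma\Pr(W\ge1)>0$, a contradiction.

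\textit{Part 3}: Fix $\epsilon\in(0,1)$ and an ex post IC mechanism. Draw the types independently as follows. The number $\gamma_i$ is uniform on $[1,1+\epsilon]$. Independently of it, LSE $i$ is flexible with probability $\epsilon$ and inflexible otherwise. Let $F_i$ indicate that $i$ is flexible, and let $y_{i,w}$ be its service probability at the drawn profile when $W=w$.

Condition on the other types. By Lemma~\ref{lem:loop}, the mean of $y_{i,w}-y_{i,\wl}$ is the same given $F_i=1$ as given $F_i=0$. Therefore
\[
\E\big[F_i(y_{i,w}-y_{i,\wl})\big]=\epsilon\,\E\big[y_{i,w}-y_{i,\wl}\big].
\]
Sum over $i$, and use $\sum_iy_{i,w}\le w$ and $\sum_iy_{i,\wl}\le\wl$. This gives
\[
\E\Big[\sum_iF_iy_{i,w}\Big]\le\wl+\epsilon w.
\]
Inflexible LSEs contribute at most zero to welfare. So the mechanism's welfare, averaged over profiles and scenarios, is at most $(1+\epsilon)(\wl+\epsilon\mu)$.

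Committing to exactly the flexible LSEs shows that the average of $\OPT$ is at least $\E[\min(W,\sum_iF_i)]$. This tends to $\mu$ as $N\to\infty$. Hence
\[
\limsup_{N\to\infty}\beta_N\le(1+\epsilon)(\wl/\mu+\epsilon).
\]
Letting $\epsilon\to0$ completes the proof. \hfill$\blacksquare$

\section{Conclusions}

Random power can be sold in polynomial time over a flow network with explicitly listed scenarios so that no truthful LSE ever loses, no risk-averse LSE gains by lying, and the seller has no expected deficit. With one generator and fixed capacities, no welfare is lost. For arbitrary networks, $\alpha(\rho)$ is the best guarantee of a truthful polynomial-time mechanism unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Requiring truthfulness at every generation level is much more restrictive. In a large basic market it reduces the best guarantee to that of selling firm power only.

Two questions remain open. For $\rho<1/e$, the proof of Theorem~\ref{thm:hard} uses an LSE with many blocks, and a better guarantee may be possible when each LSE has one. Also, Lemma~\ref{lem:swap} relies on the matroid structure of flows, so it does not cover the voltage constraints of a meshed grid.

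\begin{appendices}

\section{Proof of Lemma \ref{lem:flow}}
\begin{proof}
Let $M$ be the matroid of sets that are deliverable with unlimited generation. A set $T$ is deliverable when $W=w$ exactly if it is independent in $M$ and $|T|\le w$. Put $q_k=\Pr(W\ge k)$. We claim that
\begin{equation}\label{rank}
\OPT=\max_{T,r}\ \sum_{j\in T}\big(q_{r(j)}\gamma_j-c_j\big),
\end{equation}
where $T$ is independent in $M$ and $r:T\to\{1,\dots,m\}$ is injective.

Given $(T,r)$, commit to $T$ and serve $j$ when $W\ge r(j)$. This policy is feasible and has the displayed welfare. Conversely, let $S$ be optimal. Run the greedy algorithm for $M$ on $S$ in nonincreasing order of $\gamma$, and let it select $j_1,\dots,j_n$. Its first $\min(w,n)$ choices are the greedy solution for $M$ truncated to size $w$, so they form an optimal dispatch when $W=w$. Hence $f(S)=\sum_kq_k\gamma_{j_k}$. Since $c(S)\ge\sum_kc_{j_k}$, equation (\ref{rank}) follows.

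To compute (\ref{rank}), extend the network by a node for each block, a node for each rank $k$, and a sink. Add arcs of capacity one from each bus to its blocks, from each block to each rank, and from each rank to the sink. The arc from block $j$ to rank $k$ has profit $q_k\gamma_j-c_j$, and all other arcs have profit zero. The integer flows from the generator to the sink encode exactly the pairs $(T,r)$. A minimum cost flow algorithm finds one of maximum profit in polynomial time. We commit to $T$ and serve its $\min(W,|T|)$ blocks of largest $\gamma$, which is at least as good as following $r$.

If negative costs are allowed and $\gamma\ge0$, solve the problem with each negative cost replaced by zero. Then add all blocks of negative cost to the commitment, and dispatch greedily. This is optimal because $f$ is nondecreasing.
\end{proof}

\section{Proof of Lemma \ref{lem:thick}}
\begin{proof}
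If $\lambda=0$, commit to nothing. Otherwise compute a fractional plan that maximizes reported welfare. At each bus $b$, order the blocks by nonincreasing $\hat\gamma$, and let $d_b^\omega$ be the total of $y^\omega$ at $b$. Let $s_j$ be the sum of $x_l$ over the blocks $l$ that precede $j$ at its bus. Replace $y^\omega$ by
\[
y_j^\omega=\min\{x_j,(d_b^\omega-s_j)_+\}.
\]
This preserves the bus totals and moves power toward larger $\hat\gamma$. So the plan remains feasible and optimal.

We now use systematic sampling \cite{Mad}. Give block $j$ the interval $[\lambda s_j,\lambda(s_j+x_j))$, whose length is at most one. Draw $\Theta$ uniformly from $[0,1)$. Commit to $j$ if its interval contains a point of $\Theta+\mathbb{Z}$. In scenario $\omega$, serve $j$ if that point is less than $\lambda d_b^\omega$. These events have probabilities $\lambda x_j$ and $\lambda y_j^\omega$, as required. The outcome changes at only polynomially many rational values of $\Theta$, so a finite draw suffices.

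A bus that is not live has $d_b^\omega=0$ and receives nothing. The number of blocks served at a live bus is at most
\[
\lambda d_b^\omega+1=\Big(1-\frac1\kappa\Big)d_b^\omega+\frac1\kappa\cdot\kappa.
\]
The right side, as a vector over live buses, is a convex combination of two feasible deliveries. Hence the served set is deliverable.
\end{proof}

\section{Proof of Lemma \ref{lem:swap}}
\begin{proof}
\textit{Stage 1}: Make $L$ independent draws. Each equals block $j$ with probability $x_j/m$, and is blank with the remaining probability. Commit to every block drawn. Block $j$ is drawn at least once with probability
\[
d_j=1-(1-x_j/m)^L\le Lx_j/m\le1.
\]
If $d_j<1$ and $j$ was not drawn, commit to it with probability $(Lx_j/m-d_j)/(1-d_j)$. Its total probability of commitment is then $Lx_j/m$. Nothing so far depends on $\omega$.

\textit{Stage 2}: Fix $\omega$ and write $y=y^\omega$. Let $D$ be a set of $m$ dummy elements. Let $M'$ be the direct sum of $M_\omega$ and the free matroid on $D$, truncated to rank $m$. Its bases are the $m$-element subsets of $J\cup D$ whose part in $J$ is deliverable. Decompose $y$ into deliverable sets and pad each with dummies. This gives bases $A_k$ of $M'$ and probabilities $\nu_k$ with
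\[
y_j=\sum_{k:\,j\in A_k}\nu_k\qquad\forall\,j\in J.
\]

Consider the following experiment. Choose $k$ with probability $\nu_k$, choose $z$ uniformly from $A_k$, and record $z$ if it is a block and a blank otherwise. The record equals $j$ with probability $y_j/m$.

We couple $L$ copies of this experiment to the draws of stage 1. Independently for each draw, keep a drawn block $j$ with probability $y_j/x_j$, and otherwise replace it by a blank. The result has the law of the record. For each $l=1,\dots,L$, use fresh randomness to sample $(k_l,z_l)$ from the experiment, conditioned on its record being the $l$th result. The pairs $(k_l,z_l)$ are then independent copies of $(k,z)$. Moreover, every $z_l$ that lies in $J$ is a committed block.

Brualdi's theorem \cite{Bru} states that for any bases $A,B$ of a matroid there is a bijection $\tau:A\to B$, equal to the identity on $A\cap B$, such that $(B\setminus\{\tau(z)\})\cup\{z\}$ is a base for every $z\in A$. Such a bijection can be found by bipartite matching.

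Start with $B_0=D$. At step $l$, compute a bijection $\tau_l:A_{k_l}\to B_{l-1}$ of this kind by a fixed rule that sees only these two bases. Set
\[
B_l=(B_{l-1}\setminus\{\tau_l(z_l)\})\cup\{z_l\}.
\]
Serve $B_L\cap J$. This set is deliverable and contains only committed blocks.

It remains to compute its marginals. For every $j\in J$,
\[
\one_{\{j\in B_l\}}=\one_{\{j\in B_{l-1}\}}-\one_{\{\tau_l(z_l)=j\}}+\one_{\{z_l=j\}}.
\]
This also holds when $z_l\in B_{l-1}$, since then $\tau_l(z_l)=z_l$. Given $B_{l-1}$ and $k_l$, the element $z_l$ is uniform on $A_{k_l}$, so $\tau_l(z_l)$ is uniform on $B_{l-1}$. Taking expectations,
\[
\Pr(j\in B_l)=\Big(1-\frac1m\Big)\Pr(j\in B_{l-1})+\frac{y_j}{m}.
\]
Since $j\notin B_0$, we obtain $\Pr(j\in B_L)=h_Ly_j$. There are at most $m$ steps, and independence is tested by a maximum flow, so the running time is polynomial.
\end{proof}

\section{Proof of Lemma \ref{lem:cover}}
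\begin{proof}
Dinur and Steurer \cite{DS} proved that, for every fixed $\epsilon'>0$, it is NP-hard to approximate minimum set cover on $n$ elements within a factor $(1-\epsilon')\ln n$. We construct a randomized algorithm with such a factor.

Let $k$ be the size of a minimum cover. The algorithm works in rounds. In each round it restricts the sets to the uncovered elements, which $k$ sets still cover. It runs the assumed algorithm $\lceil\zeta^{-1}\ln(3n)\rceil$ times on this instance. It then adds to its cover the output $S$ with the largest value of $\mathrm{cov}(S)-r|S|/k$.

This value is at most one, so a single run reaches $\varphi(r)+\zeta$ with probability at least $\zeta$. A round therefore fails to reach it with probability at most $1/(3n)$. A successful round covers a new element. So with probability at least $2/3$ all rounds succeed, and there are at most $n$ of them.

Consider a successful round, and put $s=|S|/k$. Then $rs\le1$, so $s\le e$. Since $r>1/e$, the number $\varphi(r)$ is the maximum of $1-e^{-t}-rt$ over all $t\ge0$. Hence $\mathrm{cov}(S)\ge1-e^{-s}+\zeta$. The number of uncovered elements is multiplied by at most
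\[
e^{-s}-\zeta\le e^{-s-\zeta}\le e^{-s(1+\zeta/e)}.
\]
At least one element is uncovered before the last round. The values of $s$ in the earlier rounds thus sum to at most $\ln n/(1+\zeta/e)$, and the cover has size at most
\[
k\Big(\frac{\ln n}{1+\zeta/e}+e\Big).
\]
This is at most $k(1-\epsilon')\ln n$ for some fixed $\epsilon'>0$ and all large $n$. Instances with bounded $n$ can be solved exactly. As $k$ is unknown, we try every value with a polynomial time limit and return the smallest cover found.
\end{proof}

\section{Proof of Lemma \ref{lem:loop}}
\begin{proof}
Let $x(v,c)$ be the probability that the LSE's block is committed. It does not depend on $w$, because commitment precedes generation. Let $U_w(v,c)$ be the truthful expected payoff given $W=w$. Ex post IC gives
\begin{align*}
U_w(v',c')\ge{}&U_w(v,c)+(v'-v)\,y_w(v,c)\\
&+(c'-c)\,\big(y_w(v,c)-x(v,c)\big).
\end{align*}
Thus $U_w$ is convex and Lipschitz on the closed quadrant, with subgradient $(y_w,y_w-x)$. Its restriction to any segment, including a segment of the boundary, is absolutely continuous. Wherever that restriction is differentiable, its derivative is the component of the subgradient along the segment.

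Integrating along the two axes gives
\begin{align*}
U_w(t,0)-U_w(s,0)&=\int_s^ty_w(\gamma,0)\,d\gamma,\\
U_w(0,t)-U_w(0,s)&=\int_s^t\big[y_w(0,\gamma)-x(0,\gamma)\big]\,d\gamma.
\end{align*}
On the segment $v+c=\gamma$ the terms in $y_w$ cancel, and so
\[
U_w(\gamma,0)-U_w(0,\gamma)=\int_0^\gamma x(\gamma-c,c)\,dc=:G(\gamma).
\]
It follows that (\ref{loop}) equals
\[
G(t)-G(s)-\int_s^tx(0,\gamma)\,d\gamma,
\]
which does not depend on $w$.
\end{proof}

\end{appendices}
\end{document}
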